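\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Err}{\mathrm{Err}}

\title{\bf The Optimal Rate of Local Stochastic Gradient Methods\\ via an Inexact Prox with Stretched Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SKR} showed that local gradient steps accelerate communication when they are used to compute a prox inexactly. The resulting number of rounds, however, is also attained by Nesterov's method, which takes no local steps. We determine how much more local steps can gain. Suppose that $M$ clients communicate $R$ times and that each computes $K$ stochastic gradients of variance $\sigma^2$ per round. Their losses are convex and $L$-smooth, with second-order heterogeneity $\delta$ and an $L_p$-Lipschitz $p$-th derivative, and the solution has norm at most $B$. Whenever it is below the trivial level $LB^2$, the best possible error is
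\[
\frac{LB^2}{K^2R^2}+\frac{\delta B^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}
+\min\left\{\frac{LB^2}{R^2},\ L_p^{\frac1p}\Big(\frac{\sigma}{\sqrt K}\Big)^{1-\frac1p}\frac{B^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}\right\}.
\]
This holds over all randomized algorithms, up to constants depending on $p$ and, for $p\ge2$, a factor $\log^2M$ in the last term. For Lipschitz Hessians it closes the polynomial gap between the FedAc method of \citet{YM} and the lower bound of \citet{WBSS}. For $p=1$ it removes the logarithmic gap left in the latter work. The optimal method uses a new local gradient estimator, which turns additive noise into noise proportional to the length of the prox step and never reuses a sample.
\end{abstract}

\section{Introduction}

A client in federated learning can compute many stochastic gradients in the time that one exchange with the server takes. It can spend them all at one point, which gives a minibatch method. It can also move after each of them, as in federated averaging \citep{FedAvg}. Much of the theory of federated optimization tries to say when the second choice is better, and by how much.

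\subsection{Towards an exact account of what local steps gain}

\citet{ProxSkip} proved that local steps reduce the number of rounds from $\widetilde\cO(\kappa)$ to $\widetilde\cO(\sqrt\kappa)$ on problems with condition number $\kappa$. \citet{SKR} obtained the same bound with fewer local steps, by treating them as an inexact prox computation. Both results improve on gradient descent, but neither improves on its accelerated version. For unrelated clients this cannot be helped \citep{AS}.

Two properties are known to let local steps do more. One is similarity of the clients' Hessians \citep{DANE}. The other matters when the gradients are noisy, and it is closeness of the losses to quadratics \citep{WLocal,YM}. \citet{Patel} argue that the two together may explain the success of local training. We find the optimal rate in terms of both.

\subsection{Problem formulation}

We study the problem
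\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x),\qquad f=\frac1M\sum_{i=1}^M f_i,
\end{equation}
where client $i$ has access to $f_i$ through an oracle $g_i$. Norms are Euclidean, or the induced operator norms. Throughout, $M\ge2$ and $p\ge1$ are integers, $L,L_p,\sigma,B>0$, and $0\le\delta\le L$.

\begin{assumption}\label{as:convex}
Each $f_i$ is convex and has an $L$-Lipschitz gradient. The function $f$ attains its minimum $f^\star$ at a point $x^\star$ with $\|x^\star\|\le B$.
\end{assumption}

\begin{assumption}\label{as:noise}
Each oracle call uses a fresh independent sample, and for all $x$,
\[
\E g_i(x)=\nabla f_i(x),\qquad \E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{as:sim}
The functions $h_i=f_i-f$ satisfy
\[
\frac1M\sum_{i=1}^M\|\nabla h_i(x)-\nabla h_i(x')\|^2\le\delta^2\|x-x'\|^2\qquad\text{for all }x,x'.
\]
\end{assumption}

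\begin{assumption}\label{as:high}
Each $f_i$ is $p$ times differentiable, and its $p$-th derivative is $L_p$-Lipschitz. For $p=1$ we take $L_1=L$.
\end{assumption}

With $\delta=L$ and $p=1$, the last two assumptions follow from the first. The differences $\nabla f_i-\nabla f$ are not assumed to be bounded.

An \emph{algorithm} runs for $R$ rounds. In each round, every client makes $K$ successive calls to its oracle. A query may depend on a shared random seed, on all answers from earlier rounds, and on the client's own earlier answers in the current round. The output $\hat x$ may depend on the seed and on all answers. This is the intermittent communication model. Its min-max error is
\[
\Err=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E f(\hat x)-f^\star ,
\]
where the instances are the functions and oracles that satisfy Assumptions~\ref{as:convex}--\ref{as:high}.

\subsection{FedAc and the lower bound}

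The closest earlier work is that of \citet{WBSS}, who treat identical clients. For $p=1$ they prove that the better of two baselines is optimal up to a factor $\log^2M$. One baseline is accelerated minibatch SGD, with error $\cO(LB^2/R^2+\sigma B/\sqrt{MKR})$. The other is accelerated SGD on a single client, with error $\cO(LB^2/(KR)^2+\sigma B/\sqrt{KR})$.

For $p=2$, the FedAc method of \citet{YM} can beat both. The term of its guarantee that involves $L_2$, and the corresponding term in the lower bound of \citet{WBSS}, are
\[
\frac{L_2^{1/3}\sigma^{2/3}B^{5/3}}{K^{1/3}R^{4/3}}
\qquad\text{and}\qquad
\frac{\sqrt{L_2\sigma}\,B^2}{K^{1/4}R^2},
\]
up to logarithms. To our knowledge, this gap has remained open even for identical clients.

\subsection{Related work}

The approach of \citet{ProxSkip} and \citet{SKR} has been extended to client sampling \citep{GMR} and to compression \citep{BiCoLoR}. With exact gradients, the role of $\delta$ is understood. \citet{AS} proved the lower bound $\delta B^2/R^2$ under a span assumption, and \citet{Sliding} and \citet{SDANE} gave optimal or nearly optimal methods.

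Local SGD with Lipschitz Hessians was analyzed by \citet{YM}, \citet{GYM} and \citet{Patel}. \citet{FedSN} gave a local Newton method, which needs an oracle for Hessian-vector products. \citet{KAK} study stochastic convex optimization over networks, with one sample per gossip step.

\section{Summary of Contributions}

\subsection{The min-max rate}

Define
\begin{equation}\label{eq:Lambda}
\Lambda=\min\left\{L,\ L_p^{1/p}\Big(\frac{\sigma}{\sqrt K}\Big)^{1-1/p}\right\}
\end{equation}
and
\[
\cE_0=\frac{LB^2}{K^2R^2}+\frac{\delta B^2}{R^2}+\min\left\{\frac{\sigma B}{\sqrt{MKR}},\,LB^2\right\},
\qquad
\cE_1=\min\left\{\frac{\Lambda B^2}{R^2},\,\frac{\sigma B}{\sqrt{KR}}\right\}.
\]
Let $\iota=1$ if $p=1$, and $\iota=(1+\ln M)^2$ if $p\ge2$.

\begin{theorem}[Main result]\label{thm:main}
There are constants $c_p,C_p>0$, depending only on $p$, such that for all $K\ge1$ and $R\ge2$,
\[
c_p\left(\cE_0+\cE_1/\iota\right)\ \le\ \Err\ \le\ C_p\left(\cE_0+\cE_1\right).
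\]
\end{theorem}

Thus local steps replace the constant $L$ of accelerated minibatch SGD by $L/K^2+\delta+\Lambda$. They keep both its $1/R^2$ rate and its statistical term. The method that attains the upper bound sends at most two vectors per client in a round. It assumes that the problem parameters are known.

\begin{table}[t]
\centering
\caption{Identical clients with Lipschitz Hessians, for $L=L_2=\sigma=B=1$. Here $S=KR$ is the number of samples per client, and $M\le S^3$. Constants and logarithms are omitted.}\label{tab}
\small
\begin{tabular}{lcc}
\toprule
Method & Error beyond $1/\sqrt{MKR}$ & Rounds for error $1/\sqrt{MS}$\\
\midrule
Accelerated minibatch SGD & $\frac1{R^2}$ & $(MS)^{1/4}$\\[4pt]
Local SGD \citep{GYM} & $\frac1{KR}+\frac1{K^{1/3}R^{2/3}}$ & $M^{3/2}S^{1/2}$, if this is $\le S$\\[4pt]
FedAc \citep{YM} & $\frac1{KR^2}+\frac1{(MK)^{1/3}R}+\frac1{K^{1/3}R^{4/3}}$ & $(MS)^{1/4}+M^{1/2}S^{1/6}$\\[4pt]
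\midrule
Algorithm~\ref{alg:alp} (optimal) & $\min\big\{\frac1{K^{1/4}R^2},\frac1{\sqrt{KR}}\big\}$ & $M^{2/7}S^{1/7}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The communication needed for linear speedup}

Fix $p,L,L_p,\sigma,B$, let $\delta=0$, and give each client $S=KR$ samples, where $M\le S^3$. Then $\Lambda/R^2$ has order $S^{-(p-1)/(2p)}R^{-(3p+1)/(2p)}$. By Theorem~\ref{thm:main}, the error $\cO(1/\sqrt{MS})$ of a single machine that holds all the samples is reached with
\[
R\asymp (M^pS)^{\frac1{3p+1}}
\]
rounds. For large $M$ this many rounds are also necessary, up to a power of $\log M$. For $p=2$, none of the earlier guarantees in Table~\ref{tab} needs fewer rounds than the minibatch method.

\subsection{What is new}

The main contribution is the upper bound for $p\ge2$, developed in Sections~\ref{sec:stretch} and~\ref{sec:alp}. For identical clients and $p\le2$, the lower bound is due to \citet{WBSS}, up to logarithms. In Section~\ref{sec:lower} we extend their construction to every $p$ and $\delta$, and we add a device that removes the logarithm when $p=1$. We do not determine the exact power of $\log M$ for $p\ge2$. Section~\ref{sec:strong} treats strongly convex problems.

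\section{From Inexact Prox to Stretched Differences (Algorithm~\ref{alg:stretch})}\label{sec:stretch}

\subsection{Why noise obstructs an inexact prox}

This subsection is informal. The analysis of \citet{SKR} tolerates an inexact prox because its error is a small fraction of the distance from the warm start to the exact prox. Noise destroys this property. With regularization $\lambda$, a client that uses $K$ samples ends at distance about $\sigma/(\lambda\sqrt K)$ from the prox, however short the step is. Averaging over the clients reduces the variance of this error. Unless the loss is quadratic, a bias remains.

Let $c$ be the center of the prox, and write
\[
\nabla f(c+w)=\nabla f(c)+\big(\nabla f(c+w)-\nabla f(c)\big).
\]
All clients can estimate the first term together. What we need is a local estimate of the second term whose error is proportional to $\|w\|$.

\begin{definition}\label{def:est}
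A $(\beta,\nu,\varsigma)$-estimator for $f_i$ takes $c,w\in\R^d$, makes fresh oracle calls, and returns a vector $\cD=\cD_i(c,w)$ with
\[
\|\E\cD-\nabla f_i(c+w)+\nabla f_i(c)\|\le\beta\|w\|,
\qquad
\E\|\cD-\E\cD\|^2\le\nu^2\|w\|^2+\varsigma^2 .
\]
If $w=0$, it returns $0$ and makes no calls.
\end{definition}

The \emph{zero estimator} $\cD=0$ has parameters $(L,0,0)$. The \emph{plain difference} $g_i(c+w)-g_i(c)$ has parameters $(0,0,\sqrt2\sigma)$. SVRG \citep{SVRG} obtains $\beta=\varsigma=0$ by evaluating one smooth sample at both points, but Assumption~\ref{as:noise} provides neither smooth samples nor repeated access to them.

\subsection{Stretching makes the noise multiplicative}

Let $p=2$ and fix a radius $r$. If $\|w\|<r$, we stretch $w$ to length $r$, take the difference there, and scale it back:
\[
\cD=\frac{\|w\|}{r}\left(g_i\Big(c+\frac{r\,w}{\|w\|}\Big)-g_i(c)\right).
\]
The noise shrinks by the factor $\|w\|/r$, and the bias is at most $L_2r\|w\|$. For larger $p$ we interpolate along the same ray. Extrapolated queries were used earlier in implicit gradient transport, to correct a momentum average \citep{IGT,CM}.

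\begin{algorithm}[h]
\caption{Stretched difference $\cD_i(c,w)$, with order $p\ge2$ and radius $r>0$}\label{alg:stretch}
\begin{algorithmic}[1]
\State $\tau=\|w\|/r$
\State \textbf{if} $\tau=0$ \textbf{then return} $0$
\State \textbf{if} $\tau\ge1$ \textbf{then return} $g_i(c+w)-g_i(c)$
\State Query $G_j=g_i(c+jw/\tau)$ for $j=0,\dots,p-1$
\State \textbf{return} $\sum_{j=1}^{p-1}P_j(\tau)(G_j-G_0)$, where $P_j(\tau)=\prod_{0\le l\le p-1,\ l\ne j}\frac{\tau-l}{j-l}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stretch}
Under Assumptions~\ref{as:noise} and~\ref{as:high}, Algorithm~\ref{alg:stretch} is an $(L_pr^{p-1},\,2^p\sigma/r,\,0)$-estimator, and it makes at most $p$ calls.
\end{lemma}

The proof is in Appendix~\ref{app:stretch}. Over $K$ steps the noise averages down by a factor $\sqrt K$. Balancing $L_pr^{p-1}$ against $\sigma/(r\sqrt K)$ gives the second entry of \eqref{eq:Lambda}.

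\section{Accelerated Local Prox (Algorithm~\ref{alg:alp})}\label{sec:alp}

\subsection{Biased local steps and an unbiased outer step}

In Algorithm~\ref{alg:alp}, each client runs an accelerated stochastic method \citep{Lan} on the drift-corrected prox problem of DANE \citep{DANE}. The outer loop is an accelerated proximal extragradient scheme \citep{MS}. Such schemes were combined with similarity by \citet{Sliding} and \citet{SDANE}.

An accelerated outer loop would accumulate the bias of the estimator. We therefore use the estimator only to choose the local points. The client then draws a second set of ordinary stochastic gradients at those points. Their weighted average is an unbiased estimate of the slope of an affine lower bound on $f_i$, and only this average enters the update of $v^k$.

\begin{algorithm}[h]
\caption{Accelerated Local Prox (ALP)}\label{alg:alp}
\begin{algorithmic}[1]
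\State \textbf{Input}: $x^0=v^0\in\R^d$; $\lambda>0$; integers $N,T\ge1$; estimators $\cD_1,\dots,\cD_M$
\State $\omega_t=\frac{2t}{T(T+1)}$ and $W_t=\omega_1+\dots+\omega_t$, so that $W_0=0$ and $W_T=1$
\For{$k=1,\dots,N$}
\State $c=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}v^{k-1}$
\State Each client calls $g_i(c)$ $T$ times; $\hat g$ is the mean of all $MT$ answers \Comment{first round}
\For{each client $i$, starting from $u_0=z_0=0$} \Comment{second round}
\For{$t=1,\dots,T$}
\State $w_t=(W_{t-1}u_{t-1}+\omega_tz_{t-1})/W_t$
\State $z_t=\big(z_{t-1}-\frac{\omega_t}{\lambda}(\hat g+\cD_i(c,w_t))\big)/(1+\omega_t)$\label{line:z}
\State $u_t=(W_{t-1}u_{t-1}+\omega_tz_t)/W_t$
\EndFor
\State Send $u^{(i)}=u_T$ and $\tilde g_i=\sum_{t=1}^T\omega_t\,g_i(c+w_t)$, computed with fresh calls\label{line:fresh}
\EndFor
\State $x^k=c+\frac1M\sum_iu^{(i)}$, \qquad $v^k=v^{k-1}-\frac{k}{10\lambda}\cdot\frac1M\sum_i\tilde g_i$
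\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{ALP converges at the accelerated rate}

\begin{theorem}[Convergence of ALP]\label{thm:alp}
Let Assumptions~\ref{as:convex}--\ref{as:sim} hold, and let each $\cD_i$ be a $(\beta,\nu,\varsigma)$-estimator for $f_i$. Put
\[
\lambda_0=32\max\left\{\frac{L}{T^2},\ \delta,\ \beta,\ \frac{\nu}{\sqrt T}\right\},
\qquad
\bar\sigma^2=\frac{\sigma^2}{M}+\varsigma^2 .
\]
For every $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:alp1}
\E f(x^N)-f^\star\le\frac{10\lambda\|x^0-x^\star\|^2}{N^2}+\frac{3N\bar\sigma^2}{\lambda T}.
\end{equation}
In particular, if $\|x^0-x^\star\|\le B$ and $\lambda=\lambda_0+\bar\sigma N^{3/2}/(B\sqrt T)$, then
\begin{equation}\label{eq:alp2}
\E f(x^N)-f^\star\le\frac{10\lambda_0B^2}{N^2}+\frac{13\bar\sigma B}{\sqrt{NT}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:alp}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
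If $\sigma B/\sqrt{MKR}>LB^2$, return $0$, whose error is at most $LB^2/2$. Otherwise run ALP with
\[
x^0=0,\qquad N=\lfloor R/2\rfloor\ge R/3,\qquad T=\max\left\{1,\Big\lfloor\frac K{p+2}\Big\rfloor\right\}\ge\frac{K}{2(p+2)} .
\]
Since $w_1=0$, each of our three estimators leads to at most $\max\{p,2\}(T-1)+T\le K$ calls per client in a round. Up to constants depending on $p$, they give the following values in \eqref{eq:alp2}.
\begin{itemize}
\item[(i)] The zero estimator gives $\lambda_0\lesssim L$ and $\bar\sigma=\sigma/\sqrt M$.
\item[(ii)] For $p\ge2$, the stretched difference with $r^p=\sigma/(L_p\sqrt K)$ gives
\[
\lambda_0\lesssim L/K^2+\delta+L_p^{1/p}(\sigma/\sqrt K)^{1-1/p},\qquad \bar\sigma=\sigma/\sqrt M .
\]
\item[(iii)] The plain difference gives $\lambda_0\lesssim L/K^2+\delta$ and $\bar\sigma\le\sqrt3\,\sigma$.
\end{itemize}
The best of these choices has error at most $C_p(\cE_0+\cE_1)$.
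\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $K,R\ge1$ we have $\Err\ge c_p(\cE_0+\cE_1/\iota)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a chain of hidden directions that must be discovered in order. In the construction of \citet{WBSS}, which builds on \citet{ACDFSW}, a call reveals the next direction with probability about $1/K$. The luckiest of the $M$ clients then finds up to about $\log M$ directions in a round. This is the source of the logarithm.

For $p=1$ we remove the role of luck. We split each direction into $2K$ coordinates, and a call reveals only one of them. We also shape the loss so that the next direction has no effect on the gradient until more than half of these coordinates are in use. No client can reach that threshold within one round, however many clients there are. The penalty that does this plays a role similar to the wall function of \citet{BJLLS}.

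\section{Strongly Convex Problems}\label{sec:strong}

We now return to the function class of \citet{SKR}.

\begin{corollary}\label{cor:strong}
Let Assumptions~\ref{as:convex}--\ref{as:high} hold, and let $f$ be $\mu$-strongly convex. Put $\kappa=L/\mu$, let $0<\varepsilon\le\mu B^2/4$, and write $\ell=\ln(\mu B^2/\varepsilon)$. With restarts, ALP reaches expected error $\varepsilon$ in
\[
\cO\left(\Big(1+\frac{\sqrt\kappa}{K}+\sqrt{\frac\delta\mu}\Big)\ell+\frac{\sigma^2}{\mu MK\varepsilon}
+\min\left\{\sqrt{\frac\Lambda\mu}\,\ell,\ \frac{\sigma^2}{\mu K\varepsilon}\right\}\right)
\]
rounds, where the hidden constant depends only on $p$. If $\kappa$ exceeds a constant depending on $p$, every algorithm needs this many rounds, up to a factor $\cO(\ell\iota^2)$.
\end{corollary}

The proof is in Appendix~\ref{app:strong}. For $\delta=L$ and $\sigma\to0$ we recover $\cO(\sqrt\kappa\,\ell)$ rounds. If $p\ge2$, $\delta\ll L$ and $K$ is large, the coefficient of $\ell$ is much smaller than $\sqrt\kappa$, and the statistical term keeps its linear speedup in $M$.

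\clearpage
\part*{Appendix}
\appendix

\section{Analysis of Accelerated Local Prox (Algorithm~\ref{alg:alp})}\label{app:alp}

We work under the hypotheses of Theorem~\ref{thm:alp}. The gradients grow at most linearly, so by Definition~\ref{def:est} and induction all iterates have finite second moments.

\subsection{Three lemmas}

Fix an outer iteration and a client $i$. The first lemma is a form of Hardy's inequality.

\begin{lemma}\label{lem:hardy}
Let $Z=\sum_t\omega_t\|z_t\|^2$. Then $\|u_T\|^2\le Z$ and $\sum_t\omega_t\|w_t\|^2\le10Z$.
\end{lemma}

\begin{proof}
The first claim follows from $u_T=\sum_t\omega_tz_t$ and Jensen's inequality. Since $\omega_tz_t=W_tu_t-W_{t-1}u_{t-1}$,
\[
2\omega_t\la z_t,u_t\ra\ge\omega_t\|u_t\|^2+W_t\|u_t\|^2-W_{t-1}\|u_{t-1}\|^2 .
\]
Summing over $t$ and applying the Cauchy--Schwarz inequality gives $\sum_t\omega_t\|u_t\|^2\le4Z$. We have $w_1=0$. For $t\ge2$, the point $w_t$ is a convex combination of $u_{t-1}$ and $z_{t-1}$, and $\omega_t\le2\omega_{t-1}$. Hence $\sum_t\omega_t\|w_t\|^2\le2(4Z+Z)$.
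\end{proof}

The second lemma compares the client's output with the affine function
\[
m_i(x)=\sum_{t=1}^T\omega_t\big(f_i(c+w_t)+\la\nabla f_i(c+w_t),\,x-c-w_t\ra\big).
\]
By convexity, $m_i\le f_i$ for every realization of the local points.

\begin{lemma}\label{lem:local}
There is a random variable $\rho_i$ with $\E\rho_i\le3\varsigma^2/(\lambda T)$ such that, simultaneously for all $z\in\R^d$,
\begin{equation}\label{eq:local}
f_i(c+u^{(i)})+\la\hat g-\nabla f_i(c),\,u^{(i)}-z\ra+\frac\lambda4\|u^{(i)}\|^2
\le m_i(c+z)+2\lambda\|z\|^2+\rho_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(w)=f_i(c+w)+\la\hat g-\nabla f_i(c),w\ra$, and let $l_t$ be its linearization at $w_t$. Write
\[
H_t=\hat g+\cD_i(c,w_t)=\nabla\phi(w_t)+b_t+\xi_t .
\]
Here $\|b_t\|\le\beta\|w_t\|$. Conditionally on the past, $\xi_t$ has mean zero and second moment at most $\nu^2\|w_t\|^2+\varsigma^2$.

\paragraph{One local step.}
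We have $u_t-w_t=\frac{\omega_t}{W_t}(z_t-z_{t-1})$ and $\omega_t^2/W_t\le4/T^2$. Smoothness and convexity of $\phi$, together with $\lambda\ge8L/T^2$, give
\begin{equation}\label{eq:step}
W_t\phi(u_t)\le W_{t-1}\phi(u_{t-1})+\omega_tl_t(z_t)+\frac\lambda4\|z_t-z_{t-1}\|^2 .
\end{equation}
By line~\ref{line:z}, the point $z_t$ minimizes the $\lambda$-strongly convex function
$\omega_t\la H_t,z\ra+\frac{\omega_t\lambda}2\|z\|^2+\frac\lambda2\|z-z_{t-1}\|^2$. So for every $z$,
\[
\omega_t\la H_t,z_t-z\ra\le\frac{\omega_t\lambda}2\big(\|z\|^2-\|z_t\|^2\big)
+\frac\lambda2\big(\|z-z_{t-1}\|^2-\|z-z_t\|^2-\|z_t-z_{t-1}\|^2\big).
\]
We also have
\begin{gather*}
l_t(z_t)=l_t(z)+\la H_t,z_t-z\ra-\la b_t+\xi_t,z_t-z\ra,\\
-\omega_t\la\xi_t,z_t-z_{t-1}\ra\le\frac\lambda4\|z_t-z_{t-1}\|^2+\frac{\omega_t^2}\lambda\|\xi_t\|^2 .
\end{gather*}

\paragraph{Summing the steps.}
Insert these three relations into \eqref{eq:step} and sum over $t$. The terms in $\|z_t-z_{t-1}\|^2$ cancel. With $\bar b=\sum_t\omega_tb_t$ and $\bar\xi=\sum_t\omega_t\xi_t$, we obtain
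\[
\phi(u_T)+\frac\lambda2Z\le\sum_t\omega_tl_t(z)+\lambda\|z\|^2+\la\bar b+\bar\xi,z\ra+X,
\]
where
\[
X=\sum_t\Big(\frac{\omega_t^2}\lambda\|\xi_t\|^2-\omega_t\la b_t,z_t\ra-\omega_t\la\xi_t,z_{t-1}\ra\Big).
\]
Now $\sum_t\omega_tl_t(z)=m_i(c+z)+\la\hat g-\nabla f_i(c),z\ra$. Also,
$\la\bar b+\bar\xi,z\ra\le\lambda\|z\|^2+(\|\bar b\|^2+\|\bar\xi\|^2)/(2\lambda)$. Since $\|u_T\|^2\le Z$, inequality \eqref{eq:local} holds with
\[
\rho_i=X+\frac{\|\bar b\|^2+\|\bar\xi\|^2}{2\lambda}-\frac\lambda4Z,
\]
which does not depend on $z$.

\paragraph{Bounding $\E\rho_i$.}
Lemma~\ref{lem:hardy} gives $\|\bar b\|^2\le10\beta^2Z$ and $|\sum_t\omega_t\la b_t,z_t\ra|\le\sqrt{10}\,\beta Z$. The $\xi_t$ are martingale differences and $\omega_t\le2/T$. Therefore $\E\la\xi_t,z_{t-1}\ra=0$ and
\[
\E\|\bar\xi\|^2=\sum_t\omega_t^2\,\E\|\xi_t\|^2\le\frac2T\big(10\nu^2\,\E Z+\varsigma^2\big).
\]
It follows that
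\[
\E\rho_i\le\Big(\frac{5\beta^2}\lambda+\sqrt{10}\,\beta+\frac{30\nu^2}{\lambda T}-\frac\lambda4\Big)\E Z+\frac{3\varsigma^2}{\lambda T}.
\]
Because $\lambda\ge\lambda_0$, the bracket is at most $\lambda\big(\frac{35}{1024}+\frac{\sqrt{10}}{32}-\frac14\big)<0$.
\end{proof}

The third lemma shows that the averaged local work acts like one gradient step on a $5\lambda$-smooth function.

\begin{lemma}\label{lem:descent}
Let $m=\frac1M\sum_im_i$, so that $m$ is affine and $m\le f$. Then
\[
f(x^k)\le m(c)-\frac{\|\nabla m\|^2}{10\lambda}+\rho,
\qquad\text{where}\quad
\E\rho\le\frac{5\sigma^2}{2\lambda MT}+\frac{3\varsigma^2}{\lambda T}.
\]
\end{lemma}

\begin{proof}
Put $\bar u=x^k-c$ and $V=\frac1M\sum_i\|u^{(i)}\|^2$, so that $\|\bar u\|^2\le V$. Put $e=\hat g-\nabla f(c)$, so that $\hat g-\nabla f_i(c)=e-\nabla h_i(c)$. By convexity of each $f_i$, and since $\sum_i\nabla h_i=0$,
\[
\frac1M\sum_if_i(c+u^{(i)})\ge f(x^k)+\frac1M\sum_i\la\nabla f_i(x^k),u^{(i)}-\bar u\ra
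=f(x^k)+\frac1M\sum_i\la\nabla h_i(x^k),u^{(i)}\ra .
\]
Assumption~\ref{as:sim} and the Cauchy--Schwarz inequality give
\[
\frac1M\sum_i\la\nabla h_i(x^k)-\nabla h_i(c),u^{(i)}\ra\ge-\delta\|\bar u\|\sqrt V\ge-\delta V .
\]
Averaging \eqref{eq:local} over $i$ therefore yields, for all $z$,
\[
f(x^k)+\Big(\frac\lambda4-\delta\Big)V\le m(c+z)+2\lambda\|z\|^2+\la e,z-\bar u\ra+\frac1M\sum_i\rho_i .
\]
We have $\la e,z-\bar u\ra\le\frac\lambda2\|z\|^2+\frac\lambda8V+\frac5{2\lambda}\|e\|^2$ and $\delta\le\lambda/8$. Hence
\[
f(x^k)\le m(c+z)+\frac{5\lambda}2\|z\|^2+\rho,
\qquad
\rho=\frac{5\|e\|^2}{2\lambda}+\frac1M\sum_i\rho_i .
\]
Take $z=-\nabla m/(5\lambda)$, and use $\E\|e\|^2\le\sigma^2/(MT)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alp}}

Let $a_k=k/(10\lambda)$ and $A_k=k(k+1)/(20\lambda)$. Then
\[
A_k=A_{k-1}+a_k,\qquad A_kc=A_{k-1}x^{k-1}+a_kv^{k-1},\qquad \frac{a_k^2}2\le\frac{A_k}{10\lambda}.
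\]
We use the Lyapunov function
\[
\Delta^k=A_k\big(f(x^k)-f^\star\big)+\frac12\|v^k-x^\star\|^2 .
\]
Since $m$ is affine and $m\le f$,
\[
A_km(c)\le A_{k-1}f(x^{k-1})+a_kf^\star+a_k\la\nabla m,v^{k-1}-x^\star\ra .
\]
Combining this with Lemma~\ref{lem:descent} and completing the square gives
\[
A_k\big(f(x^k)-f^\star\big)+\frac12\|v^{k-1}-a_k\nabla m-x^\star\|^2\le\Delta^{k-1}+A_k\rho .
\]
Condition on everything before the calls in line~\ref{line:fresh}. Then $\frac1M\sum_i\tilde g_i$ has mean $\nabla m$ and variance at most $\frac{\sigma^2}M\sum_t\omega_t^2\le\frac{2\sigma^2}{MT}$. Consequently
\[
\E\Delta^k\le\E\Delta^{k-1}+A_k\,\E\rho+\frac{A_k}{10\lambda}\cdot\frac{2\sigma^2}{MT}
\le\E\Delta^{k-1}+\frac{3A_k\bar\sigma^2}{\lambda T}.
\]
Sum over $k$, use $\sum_{k\le N}A_k\le NA_N$, and divide by $A_N$. This proves \eqref{eq:alp1}. Substituting the stated value of $\lambda$ gives \eqref{eq:alp2}. \qed

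\section{Analysis of the Hard Instances}\label{app:lower}

One family of instances gives every term except the statistical one. The auxiliary notation of this appendix is independent of that of Appendix~\ref{app:alp}.

\subsection{The functions}

For $a\in\R$ and $b\ge0$, define
\[
q(a,b)=\begin{cases}
3b^2,&|a|\le b,\\
a^2+b^2+(|a|-2b)^2,&b\le|a|\le2b,\\
a^2+b^2,&|a|\ge2b.
\end{cases}
\]
The values and the gradients of the pieces agree on their common boundaries. We have $q\ge a^2+b^2$ and $2b\le\partial_bq\le6b$, and the Hessian of each piece has its eigenvalues in $[0,12]$. Hence the function $(a,v)\mapsto q(a,\|v\|)$ is convex and $12$-smooth, for $v$ of any dimension. It is also even and homogeneous of degree two. So its square root is a norm, and this norm is $\sqrt6$-Lipschitz.

Fix integers $n,D\ge1$ and numbers $\gamma,r,\theta>0$ with $n\theta^2\le1$. Fix weights $\pi_{ij}\in[0,3]$ with $\frac1M\sum_i\pi_{ij}=1$ for $j=1,\dots,n$. For $y=(y_1,\dots,y_n)$ with blocks $y_j\in\R^D$, write
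\[
\mathbf e=D^{-1/2}(1,\dots,1),\qquad s_j=\la y_j,\mathbf e\ra,\qquad y_j^\perp=y_j-s_j\mathbf e .
\]
Set $s_0=B/\sqrt n$ and $y_0^\perp=0$. Define
\[
Q_j(y,x)=r^2+q\big(s_{j-1}-s_j,\|y_{j-1}^\perp\|\big)+\theta^2\|x\|^2,
\qquad
\Phi_i(y,x)=\gamma\sum_{j=1}^n\pi_{ij}\sqrt{Q_j(y,x)} .
\]
We call the $j$-th summand \emph{link} $j$. Given a matrix $U\in\R^{d\times nD}$ with orthonormal columns, the losses are
\[
f_i(x)=\Phi_i(U^\top x,x).
\]

\begin{lemma}\label{lem:hard}
There is a constant $C\ge1$, depending only on $p$, such that the following hold.
\begin{itemize}
\item[(i)] Each $f_i$ is convex and $C\gamma/r$-smooth.
\item[(ii)] If $D=1$, the $p$-th derivative of $f_i$ is $C\gamma/r^p$-Lipschitz.
\item[(iii)] The function $f$ has a minimizer of norm at most $B$.
\item[(iv)] Let $\theta$ be small enough in terms of $n,r,B$. If $y=U^\top x$ satisfies $|s_n|\le\theta\|x\|$, then
\[
f(x)-f^\star\ge\Gamma,\qquad\text{where}\quad\Gamma=\frac\gamma7\min\left\{\frac{B^2}{n^2r},\ \frac B{\sqrt n}\right\}.
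\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\sqrt{Q_j}$ is the Euclidean norm of a vector of three nonnegative convex functions, so it is convex. Almost everywhere, $\nabla^2\sqrt{Q_j}\preceq\nabla^2Q_j/(2\sqrt{Q_j})$. The linear part of the map $y\mapsto(s_{j-1}-s_j,\,y_{j-1}^\perp)_{j\le n}$ has norm at most $2$. Together with $n\theta^2\le1$, this gives $\sum_j\nabla^2Q_j\preceq48I$. Hence, almost everywhere,
\begin{equation}\label{eq:hess}
0\preceq\nabla^2\Phi_i(y,x)\preceq\frac{72\gamma}{\sqrt{r^2+\theta^2\|x\|^2}}\,I .
\end{equation}
Since $\nabla\Phi_i$ is locally Lipschitz, $f_i$ is $144\gamma/r$-smooth.

(ii) If $D=1$, then $y_j^\perp=0$ and $q(a,0)=a^2$. Thus $Q_j(U^\top x,x)=r^2+\|A_jx+o_j\|^2$ for some vectors $o_j$ and linear maps $A_j$ with $\sum_j\|A_jv\|^2\le5\|v\|^2$. Along a line $x+tv$, the square root has the form $\sqrt{\varrho^2+\|A_jv\|^2(t-t_0)^2}$ with $\varrho\ge r$. All derivatives of $\sqrt{1+t^2}$ of positive order are bounded. So the derivative of order $p+1$ in $t$ is $\cO(\|A_jv\|^{p+1}/r^p)$. Sum over $j$ and apply the polarization identity.

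(iii) Project $x$ onto the range of $U$, set every $y_j^\perp$ to zero, and clip every $s_j$ to $[0,s_0]$. This increases no $Q_j$, and the result has norm at most $\sqrt n\,s_0=B$.

(iv) The point of the range of $U$ with $y_j=s_0\mathbf e$ for all $j$ shows that $f^\star\le\gamma n(r+\theta B)$. By $q(a,b)\ge a^2$ and the triangle inequality in $\R^3$,
\[
f(x)\ge\gamma\sqrt{n^2r^2+(s_0-s_n)^2+n^2\theta^2\|x\|^2}\ge\gamma\sqrt{n^2r^2+s_0^2/2}.
\]
The second step uses $(s_0-s_n)^2+s_n^2\ge s_0^2/2$. For $a,b>0$ we have $\sqrt{a^2+b^2}-a\ge\frac13\min\{b^2/a,b\}$. Therefore
\[
f(x)-f^\star\ge\frac\gamma6\min\left\{\frac{s_0^2}{nr},\ s_0\right\}-\gamma n\theta B,
\]
which is at least $\Gamma$ for small $\theta$.
\end{proof}

From now on, $\theta$ is as in (iv). The \emph{frontier} of $y$ is the least $k\in\{1,\dots,n\}$ such that $y_k$ has at most $D/2$ nonzero entries and $y_j=0$ for all $j>k$. If there is no such $k$, the frontier is $n+1$.

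\begin{lemma}\label{lem:frontier}
If $y$ has frontier $k$, then $\nabla_y\Phi_i(y,x)$ vanishes on all blocks $j>k$. If all the weights equal $1$, every block of $\nabla_y\Phi_i(y,x)$ has norm at most $5\gamma$.
\end{lemma}

\begin{proof}
Block $j$ occurs only in links $j$ and $j+1$. With unit weights, each of them is $\sqrt6\gamma$-Lipschitz in $y_j$. This proves the second claim.

Let $j>k$. Then $y_j=0$, and $y_{j-1}$ has at most $D/2$ nonzero entries. The Cauchy--Schwarz inequality gives $s_{j-1}^2\le\|y_{j-1}\|^2/2$, that is, $|s_{j-1}-s_j|\le\|y_{j-1}^\perp\|$. So $\partial_aq=0$ in link $j$. In link $j+1$, if it exists, $q$ is evaluated at the origin, where its gradient vanishes.
\end{proof}

\subsection{The oracles}

A \emph{mask} is a random vector $\zeta\in\R^D$ whose entries have mean $1$. Let $\nabla_y^\zeta\Phi_i(y,x)$ be $\nabla_y\Phi_i(y,x)$ with its frontier block multiplied entrywise by $\zeta$. Nothing is changed if the frontier is $n+1$. We will always be in one of two situations:
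\begin{itemize}
\item[(a)] the mask is identically $1$;
\item[(b)] all weights equal $1$, each entry of $\zeta$ has variance at most $2K$, and $\gamma=\sigma/(10\sqrt K)$.
\end{itemize}

Let $0<\alpha\le\theta/\sqrt D$. Given a query $x$, obtain $\tilde y$ from $U^\top x$ by setting to zero all entries of absolute value at most $\alpha\|x\|$. The error caused by this truncation is
\[
e_i(x)=\nabla f_i(x)-U\nabla_y\Phi_i(\tilde y,x)-\nabla_x\Phi_i(\tilde y,x).
\]
Since $\|U^\top x-\tilde y\|\le\alpha\sqrt{nD}\,\|x\|$, inequality \eqref{eq:hess} gives $\|e_i(x)\|\le102\gamma\alpha\sqrt{nD}/\theta$ for all $x$.

Following \citet{WBSS}, we restore unbiasedness by a rare correction. Let $\chi$ be independent of $\zeta$, equal to $8MKR$ with probability $1/(8MKR)$, and equal to $0$ otherwise. With a fresh pair $(\zeta,\chi)$ for each call, the oracle is
\[
g_i(x)=U\nabla_y^\zeta\Phi_i(\tilde y,x)+\nabla_x\Phi_i(\tilde y,x)+\chi\,e_i(x).
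\]
It is unbiased. The mask contributes no variance in situation (a), and at most $2K(5\gamma)^2=\sigma^2/2$ in situation (b). The correction contributes at most $8MKR\,\|e_i(x)\|^2$. We fix $\alpha$, independently of $d$ and $U$, so that this is at most $\sigma^2/2$. Then Assumption~\ref{as:noise} holds.

\subsection{Hiding the directions}

A \emph{schedule} assigns to every oracle call two sets $\cS\subseteq\cS'$ of coordinates of $y$. The sets depend only on the masks, and they satisfy two conditions.
\begin{itemize}
\item The set $\cS$ contains the set $\cS'$ of every call whose answer the query is allowed to use.
\item If $y$ is supported in $\cS$, then for every $x$ the vector $\nabla_y^\zeta\Phi_i(y,x)$ of this call is supported in $\cS'$.
\end{itemize}

\begin{lemma}\label{lem:hide}
Suppose there is a schedule in which, with probability at least $3/4$, no set $\cS'$ meets block $n$. Then for all large $d$, every algorithm has expected error at least $\Gamma/2$ for some $U$.
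\end{lemma}

\begin{proof}
Draw $U$ uniformly, and condition on the seed and the masks. Consider an ideal run of the algorithm, in which every $\chi$ is $0$ and every $\tilde y$ is replaced by its restriction to the set $\cS$ of the call. By induction, each query of this run is a function of the columns of $U$ indexed by $\cS$, and each answer is a function of the columns indexed by $\cS'$. We treat the output as one more query, whose set $\cS$ is the union of all the sets $\cS'$.

Given the columns indexed by $\cS$, any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-nD$. For the corresponding query $x$, Markov's inequality gives
\[
\Pr\big(|\la u,x\ra|>\alpha\|x\|\big)\le\frac1{\alpha^2(d-nD)} .
\]
There are at most $(MKR+1)nD$ such events. For $d\ge nD+8(MKR+1)nD/\alpha^2$, their union has probability at most $1/8$. The probability that some $\chi$ is nonzero is also at most $1/8$.

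Outside these two events, the restrictions change nothing, so the real run coincides with the ideal one. Thus, with probability at least $1/2$, the real output $\hat x$ satisfies $|s_n|\le\sqrt D\,\alpha\|\hat x\|\le\theta\|\hat x\|$. By Lemma~\ref{lem:hard}(iv), the expected error averaged over $U$ is at least $\Gamma/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to bound $\Err$ below by a multiple of each term separately.

When $D=1$, we describe a schedule by counters. Each client has a counter $l$, which starts at $0$ and is capped at $n$. The sets $\cS$ and $\cS'$ of a call are $\{1,\dots,l\}$ for the values of the counter before and after the call. At the end of a round, all counters are raised to their maximum. If $y$ is supported in $\{1,\dots,l\}$, its frontier is at most $l+1$. By Lemma~\ref{lem:frontier}, the only new coordinate that a call can produce is $l+1$. It can do so only if $\zeta\ne0$ and $\pi_{i,l+1}\ne0$. We increase the counter exactly when both conditions hold.

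\paragraph{The smoothness term.}
Take $D=1$, $\zeta=1$, unit weights and $n=KR+1$. The counters never exceed $KR$. Let $\gamma=Lr/C$, with $r\ge B$ so large that $C\gamma/r^p\le L_p$. For $p=1$ this last inequality holds for every $r$. All assumptions are satisfied, and Lemma~\ref{lem:hide} gives $\Err\ge LB^2/(14Cn^2)$.

\paragraph{The heterogeneity term.}
Let $\delta>0$, and take $D=1$, $\zeta=1$ and $n=R+1$. As in \citet{AS}, give the odd links to $\lfloor M/2\rfloor$ clients and the even links to the others. A group of $M'$ clients has weight $M/M'\le3$ on its own links and weight $0$ on the rest. No client owns two consecutive links, so the largest counter grows by at most one per round.

Let $\gamma=\delta r/C$, with $r$ large as above. Each $f_i$ is $\delta$-smooth. This implies Assumption~\ref{as:sim}, because a variance is at most the second moment. We obtain $\Err\ge\delta B^2/(14Cn^2)$.

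\paragraph{The term $\cE_1$.}
Take unit weights, and set
\[
\gamma=\frac\sigma{10\sqrt K},\qquad r=\frac{C\sigma}{\Lambda\sqrt K}.
\]
By \eqref{eq:Lambda}, we have $C\gamma/r\le\Lambda\le L$ and $C\gamma/r^p\le\Lambda^p(\sigma/\sqrt K)^{1-p}\le L_p$. Moreover,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1{70}\min\left\{\frac{\Lambda B^2}{Cn^2},\ \frac{\sigma B}{\sqrt{Kn}}\right\}.
\end{equation}

Suppose first that $p\ge2$. Take $D=1$, and let $\zeta$ equal $K$ with probability $1/K$ and $0$ otherwise. In one round, the counter of client $i$ grows by at most a binomial variable $X_i$ with parameters $K$ and $1/K$. By Jensen's inequality,
\[
\E\max_iX_i\le\ln\big(M\,\E e^{X_1}\big)\le\ln M+2 .
\]
Take $n=\lceil4R(\ln M+2)\rceil$. By Markov's inequality, all counters stay below $n$ with probability at least $3/4$. Lemma~\ref{lem:hide} and \eqref{eq:Gamma} give $\Err\ge c_p\cE_1/(1+\ln M)^2$.

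Now suppose that $p=1$. Take $D=2K$ and $n=R+1$. Let $\zeta$ be $D$ times a uniformly random standard basis vector of $\R^D$. For a call in round $k$, let $\cS$ consist of blocks $1,\dots,k-1$ and of the coordinates of block $k$ selected by the client's earlier masks in this round. Let $\cS'$ also contain the coordinate of block $k$ selected by the current mask.

The set $\cS$ has fewer than $K=D/2$ coordinates in block $k$. So every $y$ supported in $\cS$ has frontier at most $k$. If the frontier is below $k$, the masked gradient is supported in $\cS$ by Lemma~\ref{lem:frontier}. If it equals $k$, the masked gradient is supported in $\cS'$. This is therefore a schedule, and it never reaches block $n$. Lemma~\ref{lem:hide} and \eqref{eq:Gamma} give $\Err\ge c_1\cE_1$.

\paragraph{The statistical term.}
This bound is classical \citep{NY}. Take $d=1$ and $a=\min\{L,\ \sigma/(2B\sqrt{MKR})\}$. Let all clients have the loss $\frac a2(x-B)^2$, or let all have the loss $\frac a2(x+B)^2$. The oracles add Gaussian noise of variance $\sigma^2$.

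The Kullback--Leibler divergence between the two laws of the transcript is $MKR\,(2aB)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the two instances, the output is therefore at distance at least $B$ from the minimizer with probability at least $1/4$. Hence $\Err\ge aB^2/8$. \qed

\section{Proof of Corollary~\ref{cor:strong}}\label{app:strong}

\paragraph{Upper bound.}
We restart as in \citet{GL}. Let $B_j^2=2^{-j}B^2$, and suppose that stage $j\ge0$ starts from a point $x$ with $\E\|x-x^\star\|^2\le B_j^2$. The right side of \eqref{eq:alp1} is affine in the squared initial distance. So \eqref{eq:alp2} holds with $B_j$ in place of $B$. After
\[
N_j=\left\lceil\sqrt{\frac{80\lambda_0}\mu}+\frac{104^2\,\bar\sigma^2}{\mu^2B_j^2T}\right\rceil
\]
iterations, the expected error is at most $\mu B_j^2/4$. By strong convexity, the expected squared distance is then at most $B_{j+1}^2$.

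Stop after the first stage $J$ with $\mu B_J^2/4\le\varepsilon$. Then $J+1=\cO(\ell)$ and $\sum_{j\le J}B_j^{-2}\le\mu/\varepsilon$. The number of rounds is
\[
2\sum_{j\le J}N_j=\cO\left(\Big(1+\sqrt{\frac{\lambda_0}\mu}\Big)\ell+\frac{\bar\sigma^2}{\mu T\varepsilon}\right).
\]
It remains to take the best of the choices (i)--(iii) of Section~\ref{sec:alp}.

\paragraph{Lower bound.}
Suppose that an algorithm reaches expected error $\varepsilon$ in $R$ rounds on all the strongly convex instances. Take any convex instance with smoothness $L/2$, heterogeneity $\delta/2$ and radius $B_0=\sqrt{\varepsilon/\mu}\le B$. For $p\ge2$, keep the same $L_p$.

Add $\frac\mu2\|x\|^2$ to every loss. For $\kappa\ge2$ this gives an admissible strongly convex instance, whose oracles can be simulated from the original ones. Its minimizer has norm at most $B_0$. Running the algorithm on it solves the convex instance with expected error at most $\varepsilon+\mu B_0^2/2=3\varepsilon/2$.

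By Theorem~\ref{thm:lower}, every term of $\cE_0+\cE_1/\iota$, evaluated at radius $B_0$, is then $\cO(\varepsilon)$. We have $LB_0^2=\kappa\varepsilon$, so for large $\kappa$ the minimum in $\cE_0$ is attained by its first entry. Solving each inequality for $R$ gives
\[
R\gtrsim\frac{\sqrt\kappa}K+\sqrt{\frac\delta\mu}+\frac{\sigma^2}{\mu MK\varepsilon}
+\frac1{\iota^2}\min\left\{\sqrt{\frac\Lambda\mu},\ \frac{\sigma^2}{\mu K\varepsilon}\right\}.
\]
Together with $R\ge1$, this proves the claim. \qed

\section{Proof of Lemma~\ref{lem:stretch}}\label{app:stretch}

If $\tau\ge1$, the estimator is unbiased, and its variance is at most $2\sigma^2\le4^p\sigma^2\tau^2$. So let $0<\tau<1$.

\paragraph{Variance.}
For $l\ge1$ we have $|\tau-l|\le l$. Hence, for $1\le j\le p-1$,
\[
|P_j(\tau)|\le\tau\,\frac{(p-1)!}{j!\,(p-1-j)!}=\tau\binom{p-1}{j},
\qquad\text{and so}\qquad
\sum_{j=1}^{p-1}|P_j(\tau)|\le2^{p-1}\tau .
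\]
The $p$ answers are independent. The variance is therefore at most
\[
\sigma^2\Big(\sum_{j\ge1}P_j(\tau)^2+\Big(\sum_{j\ge1}P_j(\tau)\Big)^2\Big)\le4^p\sigma^2\tau^2=\Big(\frac{2^p\sigma}r\Big)^2\|w\|^2 .
\]

\paragraph{Bias.}
Fix a unit vector $e$, and let $\varphi(t)=\la e,\nabla f_i(c+tw/\tau)\ra$. Since $\|w/\tau\|=r$, the derivative $\varphi^{(p-1)}$ is $L_pr^p$-Lipschitz. The polynomials $P_0,\dots,P_{p-1}$ form the Lagrange basis for the nodes $0,\dots,p-1$, and they sum to $1$. So the component of the bias along $e$ is the interpolation error $\sum_{j=0}^{p-1}P_j(\tau)\varphi(j)-\varphi(\tau)$.

The Lagrange remainder bound extends by mollification to functions with a Lipschitz $(p-1)$-th derivative. It bounds the absolute value of this error by
\[
\frac{L_pr^p}{p!}\prod_{j=0}^{p-1}|\tau-j|\le\frac{L_pr^p\,\tau}{p}\le L_pr^{p-1}\|w\| .
\]
Since $e$ was arbitrary, the lemma follows. \qed

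\end{document}
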